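# A Doubly Exponential Settling Time for Max-Product Matching on Large Random Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-product belief propagation solves weighted $b$-matching when the linear programming (LP) relaxation has a unique optimum and that optimum is integral. In experiments, a few iterations followed by erasure of the oscillating edges already give a nearly optimal answer. We show that this can fail badly even when the LP is tight and both the graph and the weights are random. Fix $d\ge3$ and $1\le b<d$, and put $\Lambda=b(d-b)$. Take a random $d$-regular bipartite graph with $n$ nodes per side and independent weights uniform on $[L,L+1]$. For large $n$ and $L$, an expected 99% of the edges oscillate for $\min\{n^{\Omega(1)},\exp(\Omega(\Lambda^{L/2}))\}$ iterations. Conversely, an expected 99% have settled after $\exp(O(\Lambda^{L/2}))$ iterations. The lower bound also holds for every deterministic algorithm for anonymous networks of unknown size that never announces a wrong decision.

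## 1 Introduction

Weighted matching is one of the few problems for which we know when loopy max-product succeeds. Bayati, Shah and Sharma [3] proved correctness on bipartite graphs with a unique optimum. Sanghavi, Malioutov and Willsky [15] placed one variable on each edge and showed that, given a unique LP optimum, max-product converges exactly when the LP relaxation is tight; see also [2].

For use in sensor networks, the authors of [15] stop the algorithm early and erase the edges that still oscillate. In their simulations, twenty iterations recover over 99% of the LP bound. This suggests a stronger theorem than convergence: under noisy weights, most edges should settle after a modest number of iterations, however large the network is.

In this paper we show how limited such a theorem must be. Consider random $d$-regular bipartite graphs with weights uniform on $[L,L+1]$, for fixed $d\ge 3$ and $1\le b<d$. We prove that, for large $L$ and as the graph grows, the number of iterations needed to settle any fixed fraction in $(0,1)$ of the edges is
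$$\exp\Big(\Theta\big((b(d-b))^{L/2}\big)\Big).$$
Rescaled to $[0,1]$, the weights have density $\phi=L+1$. Hence any size-independent smoothed guarantee for max-product with erasure is at least doubly exponential in $\phi$, already for simple matching on cubic graphs. The graph need only be polynomially large in the number of iterations, so the algorithm runs far beyond the radius within which the graph is a tree.

In prior work, Brunsch et al. [4] bounded the smoothed probability of needing $t$ iterations on bipartite graphs by $O(|V||E|\phi/t)$, and gave examples with probability $\Omega(|V|\phi/t)$. These bounds concern the last edge to converge. Holldack [7] proved lower bounds for approximation by the node-variable algorithm of [3], using adversarial weights. For that algorithm on the random assignment problem, Salez and Shah [14] showed that a bounded number of iterations gives any fixed accuracy. On trees, settling is the same as correlation decay. For $b=1$, decay is known for exponential weights [6], at an exponential rate when degrees are bounded [11]. Kang and Liu [8] proved qualitative decay for a broad class of weight laws. To our knowledge, no superpolynomial dependence on $\phi$ was known in either setting.

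Section 2 defines the model, and Section 3 describes max-product and its density evolution. Section 4 proves the main result. Section 5 applies it to other distributed algorithms and to the correlation length.

## 2 Weighted $b$-Matching with Random Weights

A $b$-matching of $G=(V,E)$ is a set of edges that meets each node at most $b$ times. The LP relaxation of the maximum weight $b$-matching problem is
$$\max\sum_{e}w_ex_e\quad\text{s.t.}\quad\sum_{e\ni i}x_e\le b\ \ (i\in V),\qquad 0\le x_e\le1\ \ (e\in E).$$

Fix $d\ge3$ and $1\le b\le d-1$, so that $\Lambda=b(d-b)\ge2$. Let $G$ be a uniformly random simple $d$-regular bipartite graph with $n\ge d$ nodes on each side. The weights are independent and uniform on $[L,L+1]$, where $L\ge0$. Almost surely the LP optimum is unique and integral.

We compute in the *configuration model*, which pairs the $dn$ left half-edges with the $dn$ right half-edges uniformly at random. The result is simple with probability bounded below in terms of $d$, and conditioned on being simple it has the law of $G$ [17]. Upper bounds on nonnegative expectations therefore transfer to $G$ up to a constant factor.

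The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$ and $b$.

## 3 Max-Product for Weighted $b$-Matching

Write $\max^{(b)}$ for the $b$-th largest entry of a list. In log-ratio form, the algorithm of [15] starts from $a^0=0$ and iterates
$$a^{t+1}_{i\to j}=\max\Big\{0,\ \max\nolimits^{(b)}_{k\in N(i)\setminus j}\big(w_{ik}-a^t_{k\to i}\big)\Big\}.$$
We center the variables by setting
$$K=\tfrac L2+\tfrac14,\qquad \xi_e=w_e-2K,\qquad X^t=a^t-K,\qquad I=[-K,K+\tfrac12].$$
The $\xi_e$ are uniform on $[-\frac12,\frac12]$. With $[\,\cdot\,]_I$ denoting clipping to $I$, the algorithm becomes the following.

**Max-Product for Weighted $b$-Matching**

- **(INIT)** Set $X^0_{i\to j}=-K$.
- **(ITER)** Set $X^{t+1}_{i\to j}=\big[\max^{(b)}_{k\in N(i)\setminus j}(\xi_{ik}-X^t_{k\to i})\big]_I$.
- **(ESTIM)** For $e=(i,j)$, set $\hat x^t_e=1$ if the belief $\xi_e-X^t_{i\to j}-X^t_{j\to i}$ is positive, and $\hat x_e^t=0$ otherwise.

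The update reverses order, and $X^0$ is minimal. This gives the familiar nesting
$$X^0\le X^2\le\dots\le X^3\le X^1.$$
Call $e$ *settled* at time $t$ if $\hat x^t_e=\hat x^{t+1}_e$. By the nesting, a settled estimate never changes again, and an unsettled estimate has flipped at every step so far.

**Example 1.** Induction gives $X^{2k}\le -K+k$ and $X^{2k+1}\ge K-k-\frac12$. So every edge oscillates for about $L$ iterations, and one might guess that $O(L)$ iterations close the gap. Informally, the guess fails because of a symmetry. Without clipping, one can raise all even-time messages and lower all odd-time messages by the same amount and still have a valid run. Only clipping breaks this symmetry, and clipping becomes doubly exponentially rare as the messages move away from $-K$.

### Density Evolution for Weighted $b$-Matching

For a bounded function $F$, put $UF(y)=\int_{y-1/2}^{y+1/2}F$. Define
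$$g(p)=\Pr\big(\mathrm{Bin}(d-1,p)<b\big),\qquad H(p)=\int_0^pg,$$
and, for nondecreasing $F:\mathbb R\to[0,1]$, define $T_0F(x)=g(UF(-x))$.

Suppose that the inputs of (ITER) are independent of each other and of the weights, with distribution function $F$. We allow mass at $\pm\infty$. Since $\Pr(\xi-X>x)=UF(-x)$, the output has distribution function
$$TF(x)=\begin{cases}0,&x<-K,\\ T_0F(x),&-K\le x<K+\frac12,\\ 1,&x\ge K+\frac12.\end{cases}$$
Both $T$ and $T_0$ reverse order. Let $\mathcal F$ be the set of distribution functions of laws on $I$. For $F\in\mathcal F$ we have $TF=T_0F$ on all of $[-K,\infty)$.

We need a conservation law, of the kind used by Wästlund [16] and by Kang and Liu [8]. Let $X'\sim F\in\mathcal F$, $X\sim TF$ and $\xi$ be independent. The variable $Z=X'-\xi$ has the continuous distribution function $UF$, so $UF(Z)$ is uniform on $[0,1]$. Given $Z\le K$, the event $X\le -Z$ has conditional probability $g(UF(Z))$. Hence
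$$\Pr(X+X'\le\xi,\ X'-\xi\le y)=H(UF(\min\{y,K\})).\tag{1}$$

The function $-g'(p)$ is a positive multiple of $p^{b-1}(1-p)^{d-b-1}$ and is at most $d$. Thus $g$ decreases from $1$ to $0$ and has a unique fixed point $p_*\in(0,1)$.

**Lemma 1.**

1. *For $0<p<p_*$ we have $g(g(p))<p$ and $g(g(p))\le Cp^\Lambda$.*
2. *For $0\le p\le p'\le 1$ we have $g(p)-g(p')\ge c(p'-p)^d$. The exponent can be replaced by $b$ if $p\le p_*$, and by $d-b$ if $p'\ge p_*$.*

*Proof.* We first verify the Moore–Shannon inequality [13]. The variable $N\sim\mathrm{Bin}(d-1,p)$ takes at least three values, so
$$-p(1-p)g'=\mathrm{Cov}(N,\mathbf 1_{N\ge b})=g(1-g)\big(\mathbb E[N\mid N\ge b]-\mathbb E[N\mid N<b]\big)>g(1-g).$$
In the coordinate $\log\frac p{1-p}$, the map $g\circ g$ therefore has slope greater than $1$. It fixes $p_*$, which gives the first claim. The second follows from $1-g(p)\le Cp^b$ and $g(p)\le C(1-p)^{d-b}$.

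For part 2, integrate $s^{b-1}(1-s)^{d-b-1}$ over the middle third of $[p,p']$. There both $s$ and $1-s$ are at least $(p'-p)/3$. Moreover, $1-s\ge(1-p_*)/3$ if $p\le p_*$, and $s\ge p_*/3$ if $p'\ge p_*$. ∎

## 4 Main Result: The Settling Time Is Doubly Exponential

**Theorem 1.** *In the model of Section 2, let $f(t)$ be the expected fraction of edges settled at time $t$. For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $d,b,\varepsilon$, such that the following hold.*

1. *If $n\ge C$, $L\ge C$ and $t\le c\min\{n^{1/13},\ \exp(c\Lambda^{L/2})\}$, then $f(t)\le\varepsilon$.*
2. *If $t\ge\min\{C(L+1)n^2,\ \exp(C\Lambda^{L/2})\}$, then $f(t)\ge1-\varepsilon$.*

In particular, for $C\le L\le n$, the first time $\tau$ at which $f(\tau)\ge\frac12$ satisfies
$$\log\tau=\Theta\big(\min\{\log n,\ \Lambda^{L/2}\}\big).$$
We have not optimized the exponent $1/13$.

The proof has two ingredients. The first compares the finite graph with density evolution for polynomially many steps. The second is a fixed point of $T$ whose shape is controlled uniformly in $K$.

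### Density Evolution Beyond the Girth

The usual justification of density evolution requires a tree neighborhood and stops after $O(\log n)$ steps; see [9] for a related difficulty in coding. We instead explore a part of the graph that has fixed width, and replace all feedback through that part by its worst case. This embeds the population dynamics of [12] in the graph.

To *pin* a set $W\subseteq V$ with sign $\eta\in\{+1,-1\}$ is to make all nodes of $W$ send the value $-\eta(-1)^t\infty$ at each time $t$. The other nodes follow (INIT) and (ITER). Write $X^t(W)$ for the resulting messages. They do not depend on the weights of edges touching $W$. By induction on $t$,
$$W\subseteq W'\quad\Longrightarrow\quad\eta(-1)^tX^t(W')\le\eta(-1)^tX^t(W).\tag{2}$$

Put $\sigma=n^{-1/13}$. Define $F^\eta_t\in\mathcal F$ by $F^\eta_0=\mathbf 1_{[-K,\infty)}$ and
$$F^\eta_t=\big[TF^\eta_{t-1}+\eta(-1)^t\sigma\big]_{[0,1]}\quad\text{on }[-K,K+\tfrac12).$$

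**Proposition 1.** *In the configuration model, fix a half-edge $h$ at a node $j$. Let $Y^t_h$ be the message arriving through $h$ when $\{j\}$ is pinned with sign $\eta$. For all $t\le1/\sigma$ and all $x$,*
$$\eta(-1)^t\big(\Pr(Y^t_h\le x)-F^\eta_t(x)\big)\le C\sigma.$$

*Proof.* We may assume that $n$ is large and $t\ge1$. Let $r=\lceil\sigma^{-5}\rceil$.

*Exploration.* Let $W_0$ be a fixed set of $r$ nodes on one side, including $j$. Let $B_0$ consist of $d-1$ half-edges at each of them, including $h$.

Given $W_k$ and $B_k$ with $k<t$, form $A_k\subseteq B_k$ by taking the first half-edge of $B_k$ at each of its $r$ nodes. Reveal the partners of $A_k$, but no weights. Stop unless the partners lie at $r$ distinct nodes outside $W_k$. Otherwise add those nodes to obtain $W_{k+1}$, and let $B_{k+1}$ be their remaining $r(d-1)$ half-edges.

Say that a *collision* occurs if the exploration stops early, or if for some $k\le t$ a half-edge of $B_k$ has its partner in $W_k$. There are $O(rt)$ half-edges to check, and each hits a previously found node with probability $O(rt/n)$. So a collision has probability $O(r^2t^2/n)=O(\sigma)$.

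*Exchangeability.* Let $\mathbf Y_k$ be the vector of messages $X^{t-k}(W_k)$ arriving through $B_k$, and let $\mu_k$ be its empirical distribution function. Condition on the exploration up to the construction of $W_k$.

Permuting the partners and weights of the half-edges of $B_k$ preserves the conditional law. It changes no message sent by an unpinned node, because all pinned nodes send the same value. Hence $\mathbf Y_k$ is exchangeable. It is also independent of the weights on $B_k$. Those weights are independent of one another, since $B_k$ lies on one side of the graph.

*Concentration.* Let $\alpha_k$ be the empirical distribution function of the entries of $\mathbf Y_k$ indexed by $A_k$. At each of the $r$ nodes of $W_{k+1}\setminus W_k$, apply (ITER) to its $d-1$ entries of $\mathbf Y_{k+1}$ and their weights. Let $\zeta_k$ be the empirical distribution function of the $r$ results.

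Given $\mu_k$, the entries of $\mathbf Y_k$ are in uniformly random order. Any $2(d-1)$ of them are therefore within total variation distance $O(1/r)$ of independent samples from $\mu_k$. Expanding the squares gives
$$\mathbb E\big[(\alpha_k(x)-\mu_k(x))^2\mid\mu_k\big]\le \frac Cr,\qquad \mathbb E\big[(\zeta_k(x)-T\mu_{k+1}(x))^2\mid\mu_{k+1}\big]\le \frac Cr.$$
These bounds are also conditional on the exploration up to $W_k$ and $W_{k+1}$, respectively, and they hold for left limits too.

Apply Chebyshev's inequality at $O(1/\sigma)$ quantiles of $\mu_k$ and of $T\mu_{k+1}$, and sum over $k$. Outside an event of probability $O(t/(r\sigma^3))=O(\sigma)$, every completed step satisfies
$$\|\alpha_k-\mu_k\|_\infty\le\sigma/2,\qquad\|\zeta_k-T\mu_{k+1}\|_\infty\le\sigma/2.\tag{3}$$

*Comparison.* Suppose that (3) holds and there is no collision. The messages counted by $\alpha_k$ and $\zeta_k$ come from the same $r$ updates, with inputs from the runs pinned at $W_k$ and $W_{k+1}$, respectively. By (2), $\eta(-1)^{t-k}(\alpha_k-\zeta_k)\le0$. Therefore
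$$\eta(-1)^{t-k}(\mu_k-T\mu_{k+1})\le\sigma.$$
Since there is no collision, every $\mu_k$ lies in $\mathcal F$ and $\mu_t=F_0^\eta$. As $T$ reverses order, induction on $s$ gives $\eta(-1)^s(\mu_{t-s}-F^\eta_s)\le0$ for $0\le s\le t$.

Take $s=t$ and average, allowing $O(\sigma)$ for the excluded events. By exchangeability, $\mathbb E\mu_0$ is the distribution function of the message through $h$ when $W_0$ is pinned. Applying (2) to $\{j\}\subseteq W_0$ completes the proof. ∎

### The Stationary Message Law

**Lemma 2.** *For every $K\ge\frac14$ there is $\Phi\in\mathcal F$ with $T\Phi=\Phi$ and the following properties.*

1. *$\Phi(-\frac14)\le p_*\le\Phi(\frac14)$.*
2. *$\Phi(-x)+1-\Phi(x)\le C\exp(-c\Lambda^x)$ for all $x\ge0$.*
3. *For each $R\ge1$ there is $\kappa(R)\in(0,1)$, independent of $K$, such that $\Phi'\ge\kappa(R)$ on $[-R,R]$ whenever $K\ge R+2$.*

*Proof.* The elements of $\mathcal F$ that are $d$-Lipschitz on $I$ form a compact convex subset of $C(I)$. The map $T$ sends this set continuously into itself, so Schauder's theorem gives a fixed point $\Phi$. The fixed point equation implies
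$$\Phi(x)\le g\big(\Phi(-x-\tfrac12)\big)\ \text{ for all }x,\qquad\Phi(x)\ge g\big(\Phi(-x+\tfrac12)\big)\ \text{ for }x\ge-K.\tag{4}$$
Taking $x=-\frac14$ in the first inequality and $x=\frac14$ in the second proves part 1.

We next show that $m=\Phi(1)-\Phi(-1)$ is bounded below, so that the law cannot split into two distant pieces. The argument is an area comparison in the spirit of [10]. Let $X,X'\sim\Phi$ and $\xi$ be independent. Put $\mathcal A=\{X+X'\le\xi\}$ and $p=U\Phi(0)$.

The probability that $X$ or $X'$ lies in $(-1,1]$ is at most $2m$. So (1) gives
$$H(p)=\Pr(\mathcal A,\ X'\le\xi)\le\Phi(-1)^2+\Pr(\mathcal A,\ X'\le-1,\ X>1)+2m.$$
By symmetry, the last probability equals $\Pr(\mathcal A,\ X\le-1,\ X'>1)$. This is at most $\Pr(\mathcal A,\ X'>\xi)$, which is at most $H(1)-H(p)$ by (1). Part 1 gives $\Phi(-1)\le p_*$ and $|p-p_*|\le m$. Hence
$$4m\ \ge\ 2H(p_*)-H(1)-p_*^2\ =\ \int_0^{p_*}\big(g(s)-g^{-1}(s)\big)\,ds.$$
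The integral is a positive constant, because $g(g(s))<s$ on $(0,p_*)$.

For part 2, either $\Phi(-1)\le p_*-m/2$ or $\Phi(1)\ge p_*+m/2$. In the second case use $\Phi(-\frac32)\le g(\Phi(1))$. In both cases $\Phi(-\frac32)\le p_1$ for a constant $p_1<p_*$. By (4), for $x\ge0$,
$$\Phi(-x-1)\le g\big(g(\Phi(-x))\big),\qquad1-\Phi(x+\tfrac12)\le d\,\Phi(-x).$$
By Lemma 1, the iterates of $g\circ g$ from $p_1$ tend to $0$, and the $k$-th is at most $C\exp(-c\Lambda^k)$. This proves part 2.

For part 3, put $u=U\Phi$ and $\nu(z)=\Phi(z+\frac18)-\Phi(z-\frac18)$. Some $z\in[-1,1]$ has $\nu(z)\ge m/8$. Suppose $z,z'\in[-R-1,R+1]$ and $|z+z'|\le\frac14$. For $|y+z|\le\frac18$ we have
$$u'(y)=\Phi(y+\tfrac12)-\Phi(y-\tfrac12)\ge\nu(z').$$
The fixed point equation and Lemma 1 then give $\nu(z)\ge c(\nu(z')/4)^d$. Any point of $[-R-1,R+1]$ can be reached in $O(R)$ such steps, so $\nu\ge\gamma(R)>0$ on that interval.

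It follows that $u$, $1-u$ and $u'$ are all at least $\gamma(R)$ on $[-R,R]$. Since $\Phi'(x)=|g'(u(-x))|\,u'(-x)$, part 3 follows. ∎

### Proof of Part 1: Almost Every Edge Keeps Oscillating

We bound the even-time laws by a slowly moving copy of $\Phi$. This form of barrier is due to Fife and McLeod [5], who used it for bistable reaction–diffusion equations.

Let $S=T_0^2$, so that
$$SF(x)=g\Big(\int_{-1/2}^{1/2}g\big(UF(x+z)\big)\,dz\Big).$$
The operator $S$ preserves order, commutes with translations, and is $d^2$-Lipschitz in the supremum norm. Since $d\ge3$, we have $g'(0)g'(1)=0$. So there is a constant $\theta>0$ such that
$$|SF(x)-S\tilde F(x)|\le\tfrac12\|F-\tilde F\|_\infty\tag{5}$$
whenever, on $[x-1,x+1]$, the functions $F,\tilde F$ are both at most $\theta$ or both at least $1-\theta$.

By Lemma 2, choose a constant $R\ge1$ with $\Phi(1-R)\le\theta/2$ and $\Phi(R-1)\ge1-\theta/2$. Put $D=d^2/\kappa(R+1)$.

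**Lemma 3.** *Suppose $K\ge R+3$ and*
$$2d\,\Phi(-K)+2(d+1)\sigma\le q\le\min\{\theta/2,1/D\}.$$
*Then $\Psi=\max\{\Phi-q,0\}$ satisfies*
$$S\Psi(x)-(d+1)\sigma\ge\Phi(x-Dq)-q\qquad\text{for all }x.$$

*Proof.* We have $T_0\Phi=\Phi$ on $[-K,\infty)$, and $0\le T_0\Phi\le\Phi(-K)$ to the left of $-K$. Thus $\Phi\le T_0\Phi\le\Phi+\Phi(-K)$. It follows that $S\Phi\ge\Phi-d\,\Phi(-K)$, and so
$$S\Phi-(d+1)\sigma\ge\Phi-q/2.$$
If $|x|\ge R$, then (5) gives $S\Psi(x)\ge S\Phi(x)-q/2$, which suffices. If $|x|\le R$, then $S\Psi(x)\ge S\Phi(x)-d^2q$, while Lemma 2 gives $\Phi(x)-\Phi(x-Dq)\ge d^2q$. ∎

Fix $\delta>0$. By Lemma 2 there is $\rho\ge2$, depending only on $d,b,\delta$, with $\Phi(\rho-2)\ge1-\delta$. Set
$$q=2(d+1)\big(\Phi(\rho-K)+\sigma\big).$$
For $K\ge\rho$, Lemma 2 gives
$$q\le C\big(\exp(-c\Lambda^{K-\rho})+n^{-1/13}\big).\tag{6}$$
So for large $L$ and $n$, Lemma 3 applies and $q\le\delta$. We claim that
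$$F^-_{2k}(x)\ge\Psi(x+\rho-kDq)\qquad\text{for all }k\ge0\text{ and all }x.\tag{7}$$

For $x<-K$ the right side vanishes, because $\Phi(\rho-K)\le q$. For $x\ge-K$ the case $k=0$ is trivial. For the induction step, $F^-_{2k+1}\le T_0F^-_{2k}+\sigma$ everywhere. Hence, for $x\ge -K$,
$$F^-_{2k+2}(x)\ge T_0F^-_{2k+1}(x)-\sigma\ge SF^-_{2k}(x)-(d+1)\sigma.$$
The induction hypothesis, Lemma 3 and $F^-_{2k+2}\ge0$ now give (7) for $k+1$.

Let $t_0=2\lfloor1/(Dq)\rfloor$, so that $1/(Dq)\le t_0\le1/\sigma$. By (7),
$$F^-_{t_0}(-1)\ge\Phi(\rho-2)-q\ge1-2\delta.$$
Pinning with $\eta=-1$ raises even-time messages. So by Proposition 1, each true message $X^{t_0}$ exceeds $-1$ with probability at most $2\delta+C\sigma\le C\delta$.

Call an edge *stalled* if all $2d$ messages entering its endpoints at time $t_0$ are at most $-1$. The expected fraction of edges that are not stalled is at most $C\delta$, also after conditioning on simplicity. Choose $\delta$ so that this is at most $\varepsilon$.

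On a stalled edge both messages are at most $-1$ at time $t_0$, and both are at least $\frac12$ at time $t_0+1$. Its belief is therefore strictly positive at time $t_0$ and strictly negative at time $t_0+1$. Hence $f(t)\le\varepsilon$ for all $t\le t_0$. By (6) and $K=L/2+1/4$, this proves part 1. ∎

### Proof of Part 2: The Double Exponential Is Sharp

We use the following bound of Brunsch et al. [4, Section 1.3 and Theorem 4.2]. On a bipartite graph with independent weights in $[0,1]$ of density at most $\phi$, max-product for $b$-matching needs more than $t$ iterations with probability $O(|V||E|\phi/t)$. Dividing our weights by $L+1$ gives $f(t)\ge1-\varepsilon$ for $t\ge C_\varepsilon(L+1)n^2$.

For the size-independent bound, write $F_t=F_t^+$. The function $F_0$ is the largest element of $\mathcal F$, and each step reverses order. The perturbation lowers $F_t$ at odd times and raises it at even times. Therefore
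$$F_1\le F_3\le\dots\le\Phi\le\dots\le F_2\le F_0.\tag{8}$$
Fix an even $t>0$, and put $\Delta=F_t-F_{t+1}$ and $v=U\Delta$. We first bound this gap at the point $K$, and then carry the bound inward.

**Lemma 4.** $\ v(K)^d/d\le(4K+1)/t+2\sigma$.

*Proof.* For independent $X\sim F$, $X'\sim\tilde F$ and $\xi$, let
$$Q(F,\tilde F)=\Pr(X+X'\le\xi)=\mathbb E\,F(\xi-X').$$
This is symmetric in $F$ and $\tilde F$. Since $\xi-X'$ has density at most $1$, it is $1$-Lipschitz in $F$ for both the supremum norm and the $L^1$ norm. By (1), $Q(TF,F)=H(UF(K))$. So for even $s$,
$$\begin{aligned}H(UF_s(K))-H(UF_{s+1}(K))&\le Q(F_s,F_{s+1})-Q(F_{s+2},F_{s+1})+2\sigma\\&\le\int(F_s-F_{s+2})+2\sigma.\end{aligned}$$
By (8), the left side is nonincreasing along even $s$. The integrals sum to at most $|I|=2K+\frac12$. Averaging over $s=0,2,\dots,t$ therefore bounds the left side at $s=t$ by $(4K+1)/t+2\sigma$. Finally, $g(p)\ge(1-p)^{d-1}$ implies $H(p')-H(p)\ge(p'-p)^d/d$ for $p\le p'$. ∎

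**Lemma 5.** *Put $\ell(y)=\log(2/v(y))\in[\log2,\infty]$. For $|y|\le K$,*
$$\ell(K)\le C\Lambda^{K-|y|}\ell(y).$$

*Proof.* For $y'\le K$, (8) and the recursion give
$$\Delta(-y')\ge F_{t+2}(-y')-F_{t+1}(-y')\ge g(UF_{t+1}(y'))-g(UF_t(y')).$$
The two arguments of $g$ differ by $v(y')$, and $U\Phi(y')$ lies between them. Let $\beta(y')$ equal $d-b$ for $y'\ge1$, equal $b$ for $y'\le-1$, and equal $d$ otherwise. Part 2 of Lemma 1 and part 1 of Lemma 2 give $\Delta(-y')\ge c\,v(y')^{\beta(y')}$. Integrating,
$$v(y)\ge c\int_{y'\le K,\ |y+y'|\le1/2}v(y')^{\beta(y')}\,dy'.\tag{9}$$

*Short distances.* Suppose $y,y'\in[-K,K]$ and $|y+y'|\le\frac14$. The function $v$ is $1$-Lipschitz. So $v\ge v(y')/2$ on a subinterval of $[-K,K]$ of length $v(y')/4$ with endpoint $y'$. By (9), $v(y)\ge c\,v(y')^{d+1}$, and hence $\ell(y)\le C\ell(y')$. A bounded number of such steps gives
$$\ell(y)\le C\ell(y')\qquad\text{whenever }y,y'\in[-K,K]\text{ and }\big||y|-|y'|\big|\le2.\tag{10}$$
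This proves the lemma for $K\le2$.

*Long distances.* For $K>2$, choose $z\in[1,K-1]$ within distance $1$ of $|y|$. Define
$$z_0=z+1,\qquad z_{k+1}=z_k+\tfrac12-2^{-k-2},\qquad J_k=[z,\min\{z_k,K\}].$$
Let $\ell_k$ be the supremum of $\ell$ on $(-1)^kJ_k$. By (10), $\ell_0\le C\ell(y)$.

For each point of $J_{k+1}$, the part of $J_k$ within distance $\frac12$ of it has length at least $2^{-k-2}$. So (9) gives
$$\ell_{k+1}\le\beta_k\ell_k+C(k+1),$$
where $\beta_k$ is alternately $d-b$ and $b$. The product $\beta_0\cdots\beta_{k-1}$ is within a constant factor of $\Lambda^{k/2}$, and $\sum_k(k+1)\Lambda^{-k/2}$ converges. Therefore $\ell_k\le C\Lambda^{k/2}\ell(y)$.

Take the least even $k\ge2(K-z)$. Since $z_k\ge z+k/2$, we have $K\in J_k$, and the lemma follows. ∎

Let $N=\exp(A\Lambda^K)$, where $A$ is a large constant to be chosen in terms of $d,b,\varepsilon$. If $1/\sigma<N+3$, then $n<(N+3)^{13}$. In that case the bound $C_\varepsilon(L+1)n^2$ is already at most $\exp(C'\Lambda^K)$, with $C'$ depending only on $d,b,\varepsilon$.

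Otherwise, take an even $t\in[N,N+2]$, so that $t+1\le1/\sigma$. For large $A$, Lemma 4 gives $\ell(K)\ge A\Lambda^K/(2d)$. Lemma 5 then gives
$$v(y)\le2\exp(-cA\Lambda^{|y|})\qquad(|y|\le K).$$
The unit intervals centered at $-K$ and at $K,K-1,\dots,K-\lfloor2K\rfloor$ cover $I$. Hence
$$\int\Delta\le C\sum_{k\ge0}\exp(-cA\Lambda^k).\tag{11}$$

Now let $h,h'$ be the two halves of an edge $e$, and pin with $\eta=+1$ as in Proposition 1. By (2), if $e$ is unsettled at time $t$, then
$$Y^t_h+Y^t_{h'}<\xi_e\le Y^{t+1}_h+Y^{t+1}_{h'}.$$
None of these four messages depends on $\xi_e$, and (2) together with the nesting gives $Y^t\le Y^{t+1}$. So, given the graph and the other weights, this event has probability at most the length of the displayed interval.

Sum over the edges and apply Proposition 1 at times $t$ and $t+1$. The expected unsettled fraction is at most
$$2\,\mathbb E(Y^{t+1}_h-Y^t_h)=2\int_I\big(\Pr(Y^t_h\le x)-\Pr(Y^{t+1}_h\le x)\big)\,dx\le2\int\Delta+C(K+1)\sigma.$$
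By (11) and $\sigma\le1/N$, this tends to $0$ as $A\to\infty$, uniformly in $K$. Choose $A$ so that it is at most $\varepsilon$ after conditioning on simplicity. Since $f$ is nondecreasing, this proves part 2. ∎

## 5 Consequences for Distributed Self-Organization

Consider the rule of [15] that runs max-product for a fixed time and erases the oscillating edges. Under the hypotheses of part 1 of Theorem 1, the retained edges have expected weight at most $\varepsilon dn(L+1)$. The optimum is at least $bnL$, because $G$ is a union of $d$ disjoint perfect matchings. The rule thus recovers an expected fraction at most $2d\varepsilon/b$ of the optimum, although the LP relaxation is exact.

One might hope to obtain reliable decisions sooner by damping, by reweighting, or by a different initialization. We now rule this out for anonymous networks of unknown size.

Consider a deterministic synchronous algorithm on a port-numbered network without identifiers. Each node initially knows $d,b,L$ and its incident weights, but no bound on the network size. Messages may be arbitrarily long. A node may at any time announce that an incident edge is in or out of the solution. Call the algorithm *certifying* if, on every bipartite graph with degrees at most $d$ and weights in $[L,L+1]$, each announcement agrees with some maximum weight $b$-matching.

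**Corollary 1.** *Under the hypotheses of part 1 of Theorem 1, any certifying algorithm run for fewer than $t$ rounds announces a decision on an expected fraction at most $\varepsilon$ of the edges.*

*Proof.* We use the covering argument of Angluin [1]. Let $e$ be stalled, and take its computation trees of depths $t_0$ and $t_0+1$, with inherited weights and port orders. Both are admissible inputs.

The belief of $e$ at time $s$ equals the best weight of a $b$-matching of the depth-$s$ tree that contains the root, minus the best weight of one that omits it. So the root lies in every optimum of the first tree and in no optimum of the second.

For fewer than $t_0$ rounds, the endpoints of $e$ behave identically in $G$ and in both trees. Any announcement about $e$ would therefore be wrong on one of the trees. The expected fraction of edges that are not stalled is at most $\varepsilon$. ∎

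Corollary 1 concerns certified exact decisions. It does not restrict tentative guesses, such as those analyzed in [14], or algorithms that seek only an approximately optimal weight.

Finally, Theorem 1 determines the correlation length of the optimization problem itself. In the infinite $d$-regular tree with weights uniform on $[L,L+1]$, take the subtree of depth $t+1$ around an edge $e$. Say that this subtree *determines* $e$ if the membership of $e$ in its optimal $b$-matching is unchanged by deleting any set of leaves.

**Corollary 2.** *For fixed $d\ge3$ and $1\le b<d$, as $L\to\infty$, the least depth that determines $e$ with probability at least $\frac12$ is $\exp(\Theta(\Lambda^{L/2}))$.*

*Proof.* Deleting a leaf has the same effect as making it send $+\infty$ at time $0$. By monotonicity, the extreme cases are deleting no leaves and deleting all of them. These give $\hat x^{t+1}_e$ and $\hat x^t_e$, respectively. So, almost surely, $e$ is determined exactly when it is settled at time $t$. For fixed $L$ and $t$, the probability of this event is $\lim_{n\to\infty}f(t)$, because $G$ converges locally to the tree. Apply Theorem 1 with $\varepsilon=\frac14$. ∎

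## References

[1] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[2] M. Bayati, C. Borgs, J. Chayes and R. Zecchina. Belief-propagation for weighted $b$-matchings on arbitrary graphs and its relation to linear programs with integer solutions. arXiv:0709.1190.

[3] M. Bayati, D. Shah and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Trans. Inform. Theory* 54, 2008.

[4] T. Brunsch, K. Cornelissen, B. Manthey and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299.

[5] P. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.* 65, 1977.

[6] D. Gamarnik, T. Nowicki and G. Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. *Random Structures & Algorithms* 28, 2006.

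[7] M. Holldack. Max-product for maximum weight matching – revisited. arXiv:1805.06282.

[8] M. Kang and M. Liu. Uniqueness and locality of the ground state of the disordered monomer-dimer models on independently weighted unimodular Bienaymé–Galton–Watson trees. arXiv:2603.19003.

[9] S. B. Korada and R. Urbanke. Exchange of limits: why iterative decoding works. arXiv:0802.1327.

[10] S. Kudekar, T. Richardson and R. Urbanke. Wave-like solutions of general 1-D spatially coupled systems. *IEEE Trans. Inform. Theory* 61, 2015.

[11] W.-K. Lam and A. Sen. Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861.

[12] M. Mézard and G. Parisi. The Bethe lattice spin glass revisited. *Eur. Phys. J. B* 20, 2001.

[13] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.* 262, 1956.

[14] J. Salez and D. Shah. Belief propagation: an asymptotically optimal algorithm for the random assignment problem. *Math. Oper. Res.* 34, 2009.

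[15] S. Sanghavi, D. Malioutov and A. Willsky. Linear programming analysis of loopy belief propagation for weighted matching. *NIPS*, 2007.

[16] J. Wästlund. Replica symmetry of the minimum matching. *Ann. of Math.* 175, 2012.

[17] N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.
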